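# Between mirrored classes, the minority is the worst class at odds of at least the imbalance ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on imbalanced classification tends to treat "worst class" and "minority class" as synonyms. We ask how often this is right when the two classes are mirror images, as in the model of Arjovsky, Chaudhuri and Lopez-Paz. With $n$ majority and $m$ minority examples, a unique empirical risk minimizer gives the majority the larger test error with probability at most $m/(m+n)$. This holds for every distribution, dimension and sample size, every monotone margin loss, every regularizer, and every family of odd scores with a free threshold. No convexity is needed. The constant is sharp and comes from the Erdős–Ko–Rado theorem. For the hard-margin SVM we also give a sharp lower bound in each dimension, and show that the majority can nevertheless have the larger *expected* error, by any factor. Finally, under spherical noise we find the limit law of the SVM threshold in every fixed dimension: it is the midpoint of two order statistics with multinomial ranks.

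## 1. Introduction

Draw $n$ examples from a continuous distribution on the positive half-line, and $m\le n$ examples from its mirror image. A hard-margin SVM puts its threshold halfway between the two samples. The threshold lands on the majority's side of the origin exactly when the example nearest to the origin is a minority example. By symmetry this has probability $m/(m+n)$, whatever the distribution.

This argument stops working in two dimensions. The learner now picks a direction after seeing the labels, so the projected examples are no longer exchangeable. With a non-convex loss or a nonlinear score there is not even a formula for the threshold. Yet the case for subsampling rests on the belief that the threshold still moves against the small class. Arjovsky et al. (2022) analyze this movement in one dimension, and pass to higher dimensions by assuming that the learned direction is nearly correct. Later work establishes it for special noise distributions or in special limits (Section 6). This leaves a basic question: how likely is it that the worst class is the minority?

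**Contribution** We prove that the one-dimensional calculation is the extreme case (Theorem 2). Two disjoint sets of examples cannot both be favored when cast as the minority, and this brings in extremal set theory (Section 3). The bound extends to classes that are only approximately mirrored, and to imbalanced groups (Theorem 3). Counting a tie as making both classes worst, the message is:

> *When mirrored classes have sizes $n$ and $m$, the odds that the minority is the worst class are at least $n$ to $m$.*

For the SVM we also prove a sharp bound in the other direction (Theorem 4), and show that the analogous claim about expected errors is false (Theorem 5). For spherical noise we compute the limiting probability in every fixed dimension and for all three extreme value types (Section 5). Longer proofs are in the appendices.

## 2. Learning setup

There are $n$ examples with label $+1$ drawn from $D^+$, and $m\le n$ examples with label $-1$ drawn from $D^-$, all independent. Put $N=m+n$ and $\pi=m/N$. The classes are *mirrored*: if $x\sim D^+$ then $-x\sim D^-$. This includes the model of Arjovsky et al. (2022), in which symmetric noise is added to the means $\pm\mu$.

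List the examples in uniformly random order. Let $z_i=y_ix_i$ be the *signed examples*, and let $A\subseteq[N]$ be the set of minority positions. Given the labels, the $z_i$ are iid from $D=D^+$. Therefore

$$A\text{ is a uniformly random }m\text{-subset of }[N]\text{, independent of }z=(z_1,\dots,z_N).\tag{1}$$

A classifier predicts the sign of $g(x)-\theta$, where $\theta\in\mathbb R$ and the score $g$ is odd: $g(-x)=-g(x)$. Linear functions qualify, as do networks of any depth with odd activations and no hidden biases. The two class errors are

$$\mathrm{err}_+=\Pr_{Z\sim D}(g(Z)<\theta),\qquad \mathrm{err}_-=\Pr_{Z\sim D}(g(Z)<-\theta).$$

In particular, $\mathrm{err}_+>\mathrm{err}_-$ implies $\theta>0$. We assume throughout that the events considered are measurable.

### 2.1. Training algorithm

The margin of example $i$ is $g(z_i)-y_i\theta$. By empirical risk minimization (ERM) we mean minimizing

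$$\mathcal L_A(g,\theta)=L\big(g(z_1)-y_1\theta,\dots,g(z_N)-y_N\theta;\ g,|\theta|\big)\tag{2}$$

over $\theta\in\mathbb R$ and over $g$ in an arbitrary family of odd scores. The only assumption on the real-valued function $L$ is that it is non-increasing in each margin. This covers the logistic, hinge, ramp and zero-one losses, with any penalty on $(g,|\theta|)$.

### 2.2. The SVM solution

The hard-margin SVM takes $g(x)=w^\top x$ with $\|w\|=1$, and $L$ equal to minus the smallest margin. On strictly separable data its solution is unique.

**Lemma 1** (Bennett & Bredensteiner, 2000). *Let the data be strictly separable. Let $p$ and $q$ minimize $\|p+q\|$ over the convex hulls of the signed majority and minority examples, respectively. Then the SVM direction is given by $p+q=\gamma w$ with $\gamma>0$. The smallest scores $w^\top z_i$ in the two classes are $h_+=w^\top p$ and $h_-=w^\top q$, and $\theta=(h_+-h_-)/2$.*

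*Conversely, $p$ and $q$ are optimal whenever they minimize some linear score $w^\top x$ over their hulls and $p+q$ is a positive multiple of $w$.*

## 3. Some extremal set theory

**Definition 1.** A family of sets is *intersecting* if any two of its members, equal or not, share an element.

**Theorem 1** (Erdős, Ko & Rado, 1961). *If $2m\le N$, an intersecting family of $m$-subsets of $[N]$ has at most $\binom{N-1}{m-1}=\frac mN\binom Nm$ members.*

We also use a standard consequence (see Friedgut, 2008). Suppose $A$ contains each $i\in[N]$ independently with probability $p_i\le p\le 1/2$. Then every intersecting family $\mathcal F$ satisfies

$$\Pr(A\in\mathcal F)\le p.\tag{3}$$

To see this, close $\mathcal F$ under supersets. It stays intersecting, and raising each $p_i$ to $p$ now only increases the probability. Apply Theorem 1 to the $\lfloor pK\rfloor$-subsets of $[K]$ whose intersection with $[N]$ lies in $\mathcal F$, and let $K\to\infty$.

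## 4. Results for arbitrary distributions

Fix the signed examples $z$. Call a set $A\subseteq[N]$ *favored* if $\mathcal L_A$ has a minimizer and all its minimizers have $\theta>0$.

**Lemma 2.** *The favored sets form an intersecting family.*

*Proof.* Let $A$ and $B$ be disjoint, and let $\theta>0$. Compare the margins of $(g,\theta)$ when the minority is $A$ with those of $(g,-\theta)$ when the minority is $B$:

| | $i\in A$ | $i\in B$ | other $i$ |
|---|---|---|---|
| minority $A$, threshold $\theta$ | $g(z_i)+\theta$ | $g(z_i)-\theta$ | $g(z_i)-\theta$ |
| minority $B$, threshold $-\theta$ | $g(z_i)+\theta$ | $g(z_i)-\theta$ | $g(z_i)+\theta$ |

Hence $\mathcal L_B(g,-\theta)\le\mathcal L_A(g,\theta)$. Suppose both sets are favored, with minimizers $(g,\theta)$ and $(g',\theta')$. Then

$$\min\mathcal L_B\le\mathcal L_B(g,-\theta)\le\min\mathcal L_A\le\mathcal L_A(g',-\theta')\le\min\mathcal L_B.\tag{4}$$

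So $(g,-\theta)$ minimizes $\mathcal L_B$ with a negative threshold, a contradiction. $\square$

**Theorem 2** (Main result). *Let the classes be mirrored. The probability that (2) has a minimizer and that every minimizer has $\theta>0$ is at most $\pi$, even conditionally on $z$. In particular,*

$$\Pr\big(\text{the minimizer is unique and }\mathrm{err}_+>\mathrm{err}_-\big)\le\frac m{m+n}.$$

*If $m<n$ and $L$ is strictly decreasing in each margin, then the probability that any minimizer has $\mathrm{err}_+>\mathrm{err}_-$ is at most $m/(m+n)$.*

*Proof.* For the first claim, combine (1), Lemma 2 and Theorem 1. For the last claim, note that two disjoint $m$-sets leave some index uncovered. If each had even one minimizer with a positive threshold, the second inequality in (4) would be strict, which is impossible. So the $m$-sets having such a minimizer are intersecting, and Theorem 1 applies again. $\square$

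The bound is attained (Theorem 4). It also applies after subsampling: if $k\ge m$ random majority examples are kept, the odds are at least $k$ to $m$.

The full strength of Theorem 1 is needed, because every nonempty intersecting family $\mathcal F$ of $m$-sets can occur. Take $z_i=e_i\in\mathbb R^N$. For $B\in\mathcal F$, let $g_B$ be the linear score with coefficients $1$ on $B$ and $2$ elsewhere, and maximize the smallest margin. For an $m$-set $A$, the score $g_B$ achieves:

- margin $3/2$ with $\theta=1/2$, if $B=A$;
- margin $3/2$ with $\theta=-1/2$, if $B\cap A=\emptyset$;
- margin $1$ with $\theta=0$, otherwise.

The favored $m$-sets are therefore exactly $\mathcal F$. In this sense the conditional bound in Theorem 2 is equivalent to the Erdős–Ko–Rado theorem.

### 4.1. Approximate symmetry and imbalanced groups

**Theorem 3.** *Let the examples be iid from any distribution with $\Pr(y=-1\mid yx)\le p\le1/2$ almost surely. The probability that (2) has a minimizer and that every minimizer has $\theta>0$ is at most $p$.*

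*Proof.* Given $z$, the events $i\in A$ are independent and have probability at most $p$. Apply Lemma 2 and (3). $\square$

**Example 1: Nearly mirrored classes.** Suppose the density ratio between $D^+$ and the reflection of $D^-$ lies in $[1/C,C]$. Suppose also that $\beta=\Pr(y=-1)/\Pr(y=1)\le1/C$. Bayes' rule gives $p=C\beta/(1+C\beta)$, and $\theta\le0$ implies $\mathrm{err}_+\le C\,\mathrm{err}_-$. A unique minimizer therefore satisfies

$$\Pr(\mathrm{err}_+>C\,\mathrm{err}_-)\le \frac{C\beta}{1+C\beta}.$$

The cost of asymmetry does not grow with the sample size.

**Example 2: Spurious attributes.** Let iid examples carry an attribute $a\in\{\pm1\}$ with $\Pr(a\ne y\mid x,y)\le p\le1/2$. Fit $g(x)-\theta a$ by minimizing the same kind of objective. The proofs apply with $y_ig(x_i)$ in place of $g(z_i)$ and $A=\{i:a_i\ne y_i\}$. So a unique minimizer puts nonnegative weight $-\theta$ on the attribute with probability at least $1-p$. Here the distribution of $(x,y)$ is arbitrary, and $g$ need not be odd.

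### 4.2. The SVM holds a weighted vote

**Theorem 4.** *Let $D$ have a density on $\mathbb R^d$, with $d\le N$. The following holds for almost every $z$ such that the data are strictly separable by a hyperplane through the origin.*

1. *The point of $\mathrm{conv}(z_1,\dots,z_N)$ nearest to the origin is a unique convex combination $\sum_i\lambda_iz_i$. The SVM threshold is nonzero and has the sign of $\sum_{i\in A}\lambda_i-\frac12$.*
2. *With $H=|A\cap[d]|$, a hypergeometric variable,*

$$\Pr\!\left(H>\tfrac d2\right)+\tfrac12\Pr\!\left(H=\tfrac d2\right)\ \le\ \Pr(\theta>0\mid z)\ \le\ \min\left\{\pi,\ \exp\left(-\frac{(1-2\pi)^2}{2\|\lambda\|_2^2}\right)\right\}.$$

*The lower bound is sharp for every $d$. For $d\le2$ it equals $\pi$.*

The weights $\lambda$ are those of the SVM *without* a threshold, and they do not depend on which examples form the minority. The threshold moves away from the class that holds more of this weight.

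For a full-support density on the line or in the plane, given separability through the origin, the majority is thus strictly worst with probability exactly $m/(m+n)$. In any fixed dimension and at any fixed imbalance ratio, this conditional probability stays bounded away from zero, however large the sample.

### 4.3. Expected errors can go the other way

It is tempting to conclude that $\mathbb E\,\mathrm{err}_+\le\mathbb E\,\mathrm{err}_-$ for mirrored classes. This fails by an arbitrary factor.

**Theorem 5.** *For every $\kappa>0$ there is a sequence of mirrored, always separable problems with $n=2m\to\infty$ on which the SVM satisfies*

$$\mathbb E\,\mathrm{err}_+\to\tfrac13e^{-2\kappa},\qquad \mathbb E\,\mathrm{err}_-\to\tfrac13e^{-3\kappa}.$$

In this construction the threshold moves against the minority more often, as it must, but those moves cost nothing. The dimension grows with $m$, and $D$ is not symmetric about its own mean.

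## 5. Results for spherical noise

We now take the multivariate model of Arjovsky et al. (2022). Write $z=\mu-\xi$, where $\xi$ has a spherically symmetric density $f$ on $\mathbb R^d$ and $2\le d\le m$. Let $F$ be the CDF of one coordinate of $\xi$, let $\bar F=1-F$, and let $U(t)=F^{-1}(1-1/t)$.

Take two independent samples from $F$, of sizes $n$ and $m$. Let $X_{(s)}$ be the $s$-th largest value in the first, and $X'_{(t)}$ the $t$-th largest in the second. In one dimension, with the majority sample to the right of the minority sample, the threshold is $\frac12(X'_{(1)}-X_{(1)})$. The next theorem says that each further dimension does one of three things: it raises the majority's rank by one, raises the minority's rank by one, or has no effect.

**Theorem 6.** *Let $\Delta=2\|\mu\|>0$, and let $0\le r_\pm\le R_\pm$ satisfy $R_0:=\Delta-r_+-r_-\ge0$. Suppose that, with probability at least $1-\delta$, both of the following hold:*

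- *the data are strictly separable;*
- *the convex hull of the noise vectors of class $\pm$ contains the centered ball of radius $r_\pm$ and lies in the centered ball of radius $R_\pm$.*

*Let $(s-1,t-1,k)$ be an independent multinomial vector with $d-1$ trials and probabilities proportional to $(R_+,R_-,R_0)$. Then the SVM threshold, defined arbitrarily on non-separable data, satisfies*

$$d_{\mathrm{TV}}\Big(\theta,\ \tfrac12\big(X'_{(t)}-X_{(s)}\big)\Big)\le\delta+d\eta,\qquad \eta=\frac{R_++R_--r_+-r_-}{\Delta}.$$

This is a finite-sample statement. Its error terms vanish for all three extreme value types.

**Corollary 1.** *Fix $d$ and $f$, with $F$ of Gumbel, Weibull or Fréchet type. Let $n\to\infty$ with $m/N\to\pi\in(0,\frac12]$, $n\bar F(\|\mu_n\|)\to0$ and $U(n)/\|\mu_n\|\to\rho$. Then the distance in Theorem 6 tends to zero with multinomial probabilities $(\frac\rho2,\frac\rho2,1-\rho)$. Moreover,*

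$$\Pr(\theta>0)\ \to\ \Pr\big(\mathrm{Bin}(J+1,\pi)>\mathrm{Bin}(J,\tfrac12)\big),\qquad J\sim\mathrm{Bin}(d-1,\rho),\tag{5}$$

*where the two binomials are independent given $J$. For the Fréchet type, necessarily $\rho=0$.*

The condition $n\bar F(\|\mu_n\|)\to0$ is the usual union bound for separability. If the noise is unbounded, $F$ is strictly increasing, so (5) is the limiting probability that $\mathrm{err}_+>\mathrm{err}_-$.

**Example 3: Fréchet type.** Here $J=0$ and the limit is $\pi$. Heavy tails attain the bound of Theorem 2 asymptotically, in every dimension.

**Example 4: Gaussian.** Take $n\bar F(\|\mu_n\|)=\epsilon$, as in Arjovsky et al. (2022), with $\epsilon\to0$ slowly, so that $\rho=1$. For $\pi=0.1$, formula (5) gives:

| $d$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| probability that the majority is worst | 0.100 | 0.082 | 0.049 | 0.013 |

For $d=3$ the limit is $\pi-\frac14\pi(1-\pi)(1-2\pi)$. Projecting onto $\mu$ would give $\pi$. So the reduction to one dimension gives the wrong limit, even though the learned direction converges to that of $\mu$.

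We also obtain the size of the disparity:

$$\frac{\mathrm{err}_-}{\mathrm{err}_+}\ \xrightarrow{\ d\ }\ \frac{1-\pi}{\pi}\cdot\frac{\Gamma'_t}{\Gamma_{d+1-t}},\qquad t\sim1+\mathrm{Bin}(d-1,\tfrac12).\tag{6}$$

Here $\Gamma_j$ and $\Gamma'_j$ are independent standard gamma variables of shape $j$. The median of the limit is exactly the imbalance ratio, in every dimension. Balanced subsampling removes that factor and leaves the law of the other factor unchanged.

## 6. Related work

The closest work is Arjovsky et al. (2022), whose Lemma 3 gives the one-dimensional limit law of the threshold. The expanded version (Chaudhuri et al., 2023) proves that subsampling helps for spherical noise under a strong imbalance condition, which for Gaussians needs $n$ to be at least about $m^{16}$. Wallace et al. (2011) had earlier argued that sampling alone pushes a separator towards the minority.

A bias against the minority is also known when the dimension grows with the sample size fixed (Hall et al., 2005; Nakayama et al., 2017). For Gaussian mixtures in the proportional limit, Kini et al. (2021) compute both class errors, and Lyu et al. (2025) show that the limiting intercept disfavors the minority. Unlike these results, Theorem 2 takes no limit and assumes nothing about the noise beyond mirroring. For spurious attributes, Nagarajan et al. (2021) bound the max-margin weight through a ratio of norms, whose smallness they observe empirically. Example 2 controls only the sign of that weight, but needs no such input.

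The use of Theorem 1 to bound weighted sums of Bernoulli variables is due to Liggett (1977). Once the vote in Theorem 4 is identified, the bound $\pi$ for the SVM is his type of inequality, and the lower bound is the optimality of simple majority among equally reliable voters (Nitzan & Paroush, 1982). Lemma 2 is what reaches general ERM, where there need not be any weights.

The proof of Theorem 6 adapts classical face counting for random polytopes (Efron, 1965; Schneider & Weil, 2008). The convergence of light-tailed hulls to a ball goes back to Geffroy (1961). Adams et al. (2020) study support vector configurations geometrically and by simulation.

## 7. Conclusions

For mirrored classes, identifying the worst class with the minority is wrong with probability at most the minority's share of the data. This is the best possible bound, and it does not extend to expected errors. Under spherical noise the limiting probability is explicit.

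The results concern global minimizers of objectives that see the labels only through the margins. They do not cover class-weighted losses, local minima, or, outside Example 2, scores that are not odd.

## A. Proofs for the weighted vote

*Proof.* (Of Theorem 4) Write $z^*\neq0$ for the nearest point, and $\lambda(T)=\sum_{i\in T}\lambda_i$.

**Genericity.** Every example with positive weight lies on the hyperplane $\{x:x^\top z^*=\|z^*\|^2\}$. Almost surely no $d+1$ examples share a hyperplane, and any $d$ are linearly independent. So $\lambda$ is unique and has at most $d$ nonzero entries.

On its support, $\lambda$ is proportional to $G^{-1}\mathbf 1$, where $G$ is the Gram matrix. For a fixed support and a fixed $T$, the quantity $\lambda(T)-\frac12$ is thus a rational function of the examples. It is not identically zero, since orthogonal examples give $\lambda_i\propto\|z_i\|^{-2}$. Hence almost surely $\lambda(T)\ne\frac12$ for all $T$.

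**The sign.** In Lemma 1 we have $h_\pm=\gamma/2\pm\theta$, so

$$\|z^*\|\ge w^\top z^*\ge(1-\lambda(A))h_++\lambda(A)h_-=\tfrac\gamma2+\theta\,(1-2\lambda(A)).$$

The point $(p+q)/2$ has norm $\gamma/2$. It is a convex combination of the examples with weight exactly $\frac12$ on $A$, so it differs from $z^*$. Hence $\|z^*\|<\gamma/2$, which gives $\theta\,(2\lambda(A)-1)>0$.

**Upper bounds.** The bound $\pi$ is Theorem 2. The indicators of a uniform $m$-subset are negatively associated (Joag-Dev & Proschan, 1983). For $u>0$, this and Hoeffding's lemma give

$$\mathbb E e^{u\lambda(A)}\le\prod_i\mathbb Ee^{u\lambda_i1\{i\in A\}}\le e^{u\pi+u^2\|\lambda\|_2^2/8}.$$

Markov's inequality with $u=2(1-2\pi)/\|\lambda\|_2^2$ gives the exponential bound, which is trivial if $\pi=\frac12$.

**Lower bound.** Choose a $d$-set $S$ containing the support of $\lambda$. In each pair $\{T,S\setminus T\}$, exactly one set has weight above $\frac12$. If $|T|\ge d/2$, then

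$$\Pr(A\cap S=T)=\frac{\binom{N-d}{m-|T|}}{\binom Nm}\le\frac{\binom{N-d}{m-d+|T|}}{\binom Nm}=\Pr(A\cap S=S\setminus T),$$

because the two lower indices are ordered and sum to $2m-d\le N-d$. Summing the smaller probability over all pairs gives the bound. For $d\le2$ it equals $\mathbb EH/d=\pi$.

**Sharpness.** Let $D$ be uniform on the union of the $\epsilon$-balls around $e_1,\dots,e_d$, and suppose each ball contains an example. Then $\|z^*\|\le d^{-1/2}+\epsilon$. The probability vector of total weights of the balls has norm at most $d^{-1/2}+2\epsilon$, so it tends to the uniform vector as $\epsilon\to0$. For small $\epsilon$ the support therefore has exactly one example in each ball, and any strict majority of them has weight above $\frac12$. The lower bound is then an equality. $\square$

## B. Proofs for expected errors

*Proof.* (Of Theorem 5) Let $K=N^3$ and $\sigma=2\sqrt N$. Take orthonormal vectors $e_0,e_1,\dots,e_K,e'_1,\dots,e'_K$, and put

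$$x_0=2e_0-\frac{3\sigma}{m}\sum_{j=1}^Ke_j.$$

With $j$ uniform on $[K]$ and $C$ large, let $D$ produce four types of point:

| type | I | II | III | IV |
|---|---|---|---|---|
| point | $e_0$ | $2e_0$ | $e_0+\sigma e_j$ | $x_0+Ce'_j$ |
| probability | $\kappa/m$ | $1/3-\kappa/m$ | $1/3$ | $1/3$ |

The direction $e_0$ always separates the data. With probability tending to one, all sampled indices $j$ are distinct, both classes contain type II, and type III makes up a fraction $1/3+o(1)$ of each class. We work on this event. Call a class *marked* if it contains type I.

**Without type IV.** Delete the type IV examples for now. Let $I$ be the set of indices $j$ of the type III examples in unmarked classes, and put

$$w=e_0+\sigma^{-1}\sum_{j\in I}e_j.$$

The smallest score $h_\pm$ in a class is $1$ if it is marked and $2$ otherwise. Let $\nu=(h_++h_-)/(1+|I|/\sigma^2)\le4$.

In a marked class, put all weight on a type I example. In an unmarked class, put weight $\nu/\sigma^2\le1/N$ on each type III example and the rest on a type II example. The resulting $p$ and $q$ minimize the score over their hulls, and $p+q=\nu w$. By Lemma 1, the SVM is $\big(w,\frac12(h_+-h_-)\big)$ up to scale.

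**Restoring type IV.** Write the SVM as minimizing $\|w\|^2$ subject to all margins being at least one. Each type IV constraint can be met with a coefficient $O(1/C)$ on its own $e'_j$. So as $C\to\infty$ the optimal value converges to the one without these constraints.

By strong convexity the weight vector converges too. So does the threshold, because only one threshold is feasible for the limiting vector. For each $m$ there are finitely many samples, so we can choose $C$ to make the changes in $\theta$, in $w^\top x_0$, and in all scores of types I–III uniformly $o(1)$. The coefficient of an unused $e'_j$ is zero. Hence all but an $o(1)$ fraction of type IV test points have score $2-3|I|/m+o(1)$.

**Errors.** Test points of types I–III have score at least $1-o(1)$ and are never misclassified. Up to $o(1)$ terms, we have:

| marked classes | $\theta$ | type IV score | $\mathrm{err}_+$ | $\mathrm{err}_-$ |
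|---|---|---|---|---|
| both | $0$ | $2$ | $0$ | $0$ |
| majority only | $-1/2$ | $1$ | $0$ | $0$ |
| minority only | $1/2$ | $0$ | $1/3$ | $0$ |
| neither | $0$ | $-1$ | $1/3$ | $1/3$ |

The majority is unmarked with probability tending to $e^{-2\kappa}$. Both classes are unmarked with probability tending to $e^{-3\kappa}$. $\square$

## C. Proofs for spherical noise

*Proof.* (Of Theorem 6) We may assume $d\eta<1$. Let $E$ be the event in the statement, and let $\tau_\pm$ be the largest value of $w^\top\xi$ in class $\pm$. We will bound the density of $(\tau_+,\tau_-)$ on $E$ by a constant close to one times the density of $(X_{(s)},X'_{(t)})$.

**Step 1: Geometry on $E$.** Let $\varphi$ be the angle between $w$ and $\mu$. Since $h_\pm=w^\top\mu-\tau_\pm$,

$$\theta=\tfrac12(\tau_--\tau_+),\qquad \gamma=\Delta\cos\varphi-\tau_+-\tau_-.$$

On $E$ we have $\tau_\pm\ge r_\pm$ and $\gamma=\|p+q\|\ge\Delta-R_+-R_-$. Therefore

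$$\tau_\pm\ge0,\qquad 0<\gamma\le R_0,\qquad\cos\varphi\ge1-\eta.\tag{7}$$

Represent the optimal $p+q$ using as few examples as possible, say $p=\sum_{i\le s}\alpha_iz_i$ and $q=\sum_{j\le t}\alpha'_jz'_j$, where primes mark the minority. Let $v=(v_1,\dots,v_\ell)$ list the $\ell=s+t-2$ differences $z_i-z_1$ and $z'_j-z'_1$.

These differences are orthogonal to $w$. They are also linearly independent, since otherwise the weights could be moved, with $p+q$ fixed, until one vanished. Thus $k=d-1-\ell\ge0$, and $\gamma w$ is the point of the flat $z_1+z'_1+\mathrm{span}(v)$ nearest to the origin. In particular, these $s+t$ examples determine $w$, $\tau_\pm$ and the weights.

We take a union bound over $(s,t)$ and over the $\binom ns\binom mt$ choices of examples. Given the chosen ones, the others satisfy $w^\top\xi\le\tau_\pm$ with probability $F(\tau_+)^{n-s}F(\tau_-)^{m-t}$. On $E$ we may replace the noise density of the chosen examples by $f_\pm(x)=f(x)1\{\|x\|\le R_\pm\}$.

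**Step 2: Change of variables.** Let $V(v)=\|v_1\wedge\dots\wedge v_\ell\|$, with $V=1$ if $\ell=0$. Let $a\in\mathbb R^\ell$ list the weights other than $\alpha_1$ and $\alpha'_1$. It ranges over a product of two simplices, of volume $1/((s-1)!\,(t-1)!)$.

Passing from the chosen examples to $(v,z_1,z_1+z'_1)$ preserves Lebesgue measure. We have $z_1+z'_1=\gamma w-\sum_la_lv_l$, so polar coordinates in $\mathrm{span}(v)^\perp$ give

$$d(z_1+z'_1)=V(v)\,\gamma^k\,da\,d\gamma\,d\sigma_v(w).$$

Here $\sigma_v$ is surface measure on the unit sphere of $\mathrm{span}(v)^\perp$, or counting measure if $k=0$. Translate $z_1$ to $p$, and write $p=h_+w+c$ with $c\in w^\perp$. Then $q=h_-w-c$ and $h_-=\gamma-h_+$.

Next use the Blaschke–Petkantschin type identity

$$\int_{(\mathbb R^d)^\ell}\int G\,d\sigma_v(w)\,dv=\int_{S^{d-1}}\int_{(w^\perp)^\ell}G\,V(v)\,dv\,dw.$$

To check it, let $G(v,w)$ be continuous with compact support in $\{V>0\}$. On its zero set, the map $(w^\top v_l)_{l\le\ell}$ has Jacobian $V(v)$ in $w$ and Jacobian $1$ in $v$. By the coarea formula, both sides are therefore the limit as $\epsilon\to0$ of

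$$(2\epsilon)^{-\ell}\iint G\,V\,1\{\max_l|w^\top v_l|\le\epsilon\}\,dv\,dw.$$

Altogether, Lebesgue measure on the chosen examples becomes

$$V(v)^2\,\gamma^k\;d\tau_+\,d\tau_-\,da\,dw\,dc\,dv,\qquad c,v_l\in w^\perp.\tag{8}$$

**Step 3: Integrating out the direction.** The chosen noise vectors are $\tau_+w+u_i$ and $\tau_-w+u'_j$, with $u_i,u'_j\in w^\perp$. Let $x$ be the projection of $\mu$ onto $w^\perp$. The $u_i$ and $u'_j$ are determined by their differences $-v$ together with

$$\sum_i\alpha_iu_i=x-c,\qquad\sum_j\alpha'_ju'_j=x+c.\tag{9}$$

Bound $\gamma^k$ by $R_0^k$, fix $\tau_\pm$ and $a$, and identify $w^\perp$ isometrically with $\mathbb R^{d-1}$. Put

$$W=V^2\prod_if_+(\tau_+,u_i)\prod_jf_-(\tau_-,u'_j),\qquad Q(x)=\int W\,dc\,dv.$$

By spherical symmetry, $Q$ depends only on $\|x\|=\|\mu\|\sin\varphi$. Projecting the cap $\{\cos\varphi\ge1-\eta\}$ onto $\mu^\perp$ multiplies area by $\cos\varphi$, and sends $w$ to a vector of length $\sin\varphi$. Hence

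$$\int_{\cos\varphi\ge1-\eta}Q\,dw\le\frac{\int_{\mathbb R^{d-1}}Q(x)\,dx}{(1-\eta)\|\mu\|^{d-1}}=\frac{\int W\,du\,du'}{(1-\eta)\Delta^{d-1}}.\tag{10}$$

The equality holds because, by (9), the linear map $(x,c,v)\mapsto(u,u')$ has Jacobian $2^{d-1}$.

**Step 4: Two moments.** Let

$$b_\pm=\int f_\pm(\tau_\pm,u)\,du,\qquad B_\pm=\int (u^{(1)})^2f_\pm(\tau_\pm,u)\,du,$$

where $u^{(1)}$ is the first coordinate. The wedge product of the differences expands into $st$ signed terms, each omitting one $u_i$ and one $u'_j$. In $V^2$, every cross term is odd in some vector and integrates to zero.

Each square is a sum of $\binom{d-1}{\ell}$ squared $\ell\times\ell$ minors. For independent columns with identity second moments, the permutation expansion shows that a squared determinant has mean $\ell!$. Thus

$$\int W\,du\,du'=st\,\frac{(d-1)!}{k!}\;b_+B_+^{s-1}\;b_-B_-^{t-1}.\tag{11}$$

Clearly $b_\pm\le f_1(\tau_\pm)$, where $f_1$ is the density of $F$. To bound $B_\pm$, let $\psi(r)$ be the two-dimensional marginal density of $f_\pm$ at radius $r$. For $\tau=\tau_\pm\ge0$,

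$$B_\pm=2\int_\tau^\infty r\sqrt{r^2-\tau^2}\,\psi(r)\,dr=\int_{x^{(1)}>\tau}x^{(1)}f_\pm(x)\,dx\le R_\pm\bar F(\tau).\tag{12}$$

The first equality is the substitution $r^2=\tau^2+(u^{(1)})^2$. The second is integration in planar polar coordinates.

**Step 5: Conclusion.** The density of the $s$-th largest of $n$ draws from $F$ is $f_{n,s}=s\binom nsf_1\bar F^{s-1}F^{n-s}$. Combining the union bound with (8) and (10)–(12), the density of $(\tau_+,\tau_-)$ on $E$ is at most

$$\frac1{1-\eta}\sum_{s,t}\frac{(d-1)!}{(s-1)!\,(t-1)!\,k!}\,\frac{R_+^{s-1}R_-^{t-1}R_0^k}{\Delta^{d-1}}\,f_{n,s}(\tau_+)\,f_{m,t}(\tau_-).$$

Since $R_++R_-+R_0=(1+\eta)\Delta$, this is $M=(1+\eta)^{d-1}/(1-\eta)$ times the density of $(X_{(s)},X'_{(t)})$. Consequently the probability of any set under $(\tau_+,\tau_-)$ exceeds its probability under $(X_{(s)},X'_{(t)})$ by at most $\delta+1-1/M$. Finally, $1/M\ge(1-\eta)^d\ge1-d\eta$. $\square$

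*Proof.* (Of Corollary 1) The direction $\mu_n$ separates the data with probability at least $1-N\bar F(\|\mu_n\|)\to1$. Also $U(n)\le\|\mu_n\|$ for large $n$.

For the Gumbel and Weibull types, $U$ is slowly varying, and the maximum of $n$ draws divided by $U(n)$ tends to one in probability (de Haan & Ferreira, 2006, Chapter 1). In particular $U(m)\sim U(n)$. Fix a finite $\epsilon$-net of the unit sphere. With probability tending to one, the support function of each noise hull is within $\epsilon U(n)$ of $U(n)$ on the net.

The hull then lies in the ball of radius $R=\frac{1+\epsilon}{1-\epsilon}U(n)$. Its support function is $R$-Lipschitz, so it contains the ball of radius $(1-\epsilon)U(n)-\epsilon R$. Letting $\epsilon\to0$ slowly gives $r_\pm,R_\pm\sim U(n)$ and $\delta,\eta\to0$.

For the Fréchet type, regular variation gives $n\bar F(\epsilon\|\mu_n\|)\to0$ for every $\epsilon>0$. So $\rho=0$, and a union bound over coordinates allows $R_\pm=o(\|\mu_n\|)$. With probability tending to one, each noise sample meets every orthant, so its hull contains the origin. We take $r_\pm=0$, and again $\delta,\eta\to0$.

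In all cases the multinomial probabilities converge to $(\frac\rho2,\frac\rho2,1-\rho)$. In the limit $J=s+t-2\sim\mathrm{Bin}(d-1,\rho)$, and $t-1\sim\mathrm{Bin}(J,\frac12)$ given $J$.

We have $X'_{(t)}>X_{(s)}$ exactly when at least $t$ of the $J+1$ largest pooled values come from the second sample. Given $(s,t)$, that count is hypergeometric and converges in law to $\mathrm{Bin}(J+1,\pi)$. This proves (5). $\square$

*Proof.* (Of Equation 6) We have $\mathrm{err}_\pm=\bar F(\|\mu_n\|\cos\varphi\mp\theta)$. On $E$, $\cos\varphi\to1$ and $\theta=o(\|\mu_n\|)$. The Gaussian hazard rate satisfies $f_1(x)/\bar F(x)\sim x$, and $\|\mu_n\|\sim U(n)$. Integrating the hazard rate gives

$$\log\frac{\mathrm{err}_-}{\mathrm{err}_+}=-2\theta\,U(n)\,(1+o_P(1)),\qquad \log\frac{\bar F(X'_{(t)})}{\bar F(X_{(s)})}=-\big(X'_{(t)}-X_{(s)}\big)\,U(n)\,(1+o_P(1)).$$

Given $(s,t)$, the rescaled uniform order statistics $m\bar F(X'_{(t)})$ and $n\bar F(X_{(s)})$ converge to independent variables $\Gamma'_t$ and $\Gamma_s$. By Corollary 1 the two logarithms have the same limit law, and $\rho=1$ gives $s=d+1-t$. $\square$
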